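# Two Ways for Majority Illusion to Be Easy: A Dichotomy for Rewiring Distance from Hereditary Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is under majority illusion if most of its neighbors hold the opinion that is globally in the minority. Given a network and a number $q$, the $q$-Majority Illusion problem asks whether some assignment of two opinions puts a $q$-fraction of the agents under illusion. Its parameterized complexity has so far been studied one parameter at a time. We classify whole families of parameters at once.

We give fixed-parameter algorithms for two incomparable parameters: *dense integrity*, which generalizes both vertex integrity and neighborhood diversity, and the *nested chromatic number*. We then prove a converse. Take any hereditary graph class $\mathcal H$, and parameterize by the number of *rewirings* needed to build the network from a member of $\mathcal H$ and isolated vertices. A rewiring fully connects or fully disconnects two disjoint groups of agents. The problem is fixed-parameter tractable if the minimum of our two parameters is bounded on $\mathcal H$, and W[1]-hard otherwise. For classes without large half graphs, the same dichotomy holds for vertex-deletion distance. The reductions may use polynomial advice, but need none if $\mathcal H$ is defined by finitely many forbidden induced subgraphs.

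## 1 Introduction

People estimate public opinion from the opinions of their contacts, and the estimate can be badly wrong. A few well-connected agents can make a minority view look dominant to almost everyone. Lerman, Yan, and Wu (2016) called this the *majority illusion*.

Grandi et al. (2025) asked how hard it is to decide whether a network allows such an illusion. They proved that $q$-Majority Illusion is NP-complete, and that it is fixed-parameter tractable (FPT) for the vertex cover number and for neighborhood diversity. Schierreich and Schlotter (2026) extended this picture considerably. They gave FPT algorithms for vertex integrity and for two edge-deletion parameters. They also proved W[1]-hardness for the vertex-deletion distance to disjoint stars, paths, or cliques. Their paper closes by asking which other structural properties lead to FPT algorithms.

Examining further parameters one by one cannot show that the list of tractable cases is complete. That requires a theorem about all structural restrictions of a given kind, and we prove such a theorem.

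### Our Contribution

We first give two algorithms. The *dense integrity* $\operatorname{di}(G)$ is small if complementing the adjacency within and between a few groups of agents breaks $G$ into small components. The *nested chromatic number* $\chi_N(G)$ is small if the agents form a few hierarchies, each linearly ordered by inclusion of neighborhoods. The problem is FPT for each of them, and hence for
$$\kappa(G)=\min\{\operatorname{di}(G),\chi_N(G)\}.$$

Our main result says that $\kappa$ is the exact limit of tractability for two notions of distance from a class $\mathcal H$. One is the usual vertex-deletion distance $\operatorname{vd}_{\mathcal H}$. The other is the rewiring distance $\operatorname{rd}_{\mathcal H}\le \operatorname{vd}_{\mathcal H}$. A single rewiring can edit an edge, attach a new agent, or attach a whole group of interchangeable agents. Section 2 has the definitions. Throughout, $q$ is part of the input.

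**Theorem 1.** *Let $\mathcal H$ be a nonempty hereditary class of graphs.*

1. *If $\kappa$ is bounded on $\mathcal H$, then $q$-Majority Illusion is FPT parameterized by $\operatorname{rd}_{\mathcal H}$, and hence by $\operatorname{vd}_{\mathcal H}$.*
2. *If $\kappa$ is unbounded on $\mathcal H$, then the problem is W[1]-hard parameterized by $\operatorname{rd}_{\mathcal H}$.*
3. *If $\kappa$ is unbounded on $\mathcal H$ and $\mathcal H$ is half-graph-free, then the problem is W[1]-hard even when parameterized by $\operatorname{vd}_{\mathcal H}$.*

*The reductions may use polynomial advice. They need none if $\mathcal H$ is defined by finitely many forbidden induced subgraphs.*

It follows that $\kappa$ is the most general tractable parameter in two large families (Corollary 1). These families contain treewidth, treedepth, clique-width, and every vertex-deletion parameter of Schierreich and Schlotter except twin-cover. Table 1 lists some concrete consequences.

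| Parameter | Complexity | Reference |
|---|---|---|
| nested chromatic number; deletion distance to chain graphs | FPT | Theorem 2 |
| dense integrity | FPT | Theorem 3 |
| deletion distance to disjoint cliques, or to disjoint paths | W[1]-hard even for $q=1$ | Theorem 4 |
| deletion distance to complete multipartite graphs | W[1]-hard | Theorem 5 |
| Dilworth number | W[1]-hard | Corollary 2 |

*Table 1: Some consequences. None of these reductions uses advice.*

The first and last rows show how fine the boundary is. The Dilworth number differs from $\chi_N$ only in that adjacent agents may also be compared.

### Related Work

The closest work is that of Schierreich and Schlotter (2026). Theorem 3 generalizes their tractability result for vertex integrity, as well as the result of Grandi et al. (2025) for neighborhood diversity. Theorem 4 contains their hardness results for stars, paths, and cliques, and strengthens the last two to $q=1$. Venema-Los, Christoff, and Grossi (2025) study which graphs admit illusions. Eliminating a given illusion is a different problem (Dippel et al. 2025; Fioravantes et al. 2025).

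Our structural tool comes from the work of Balogh, Bollobás, and Weinreich (2000; 2005) on the growth of hereditary classes, continued by Atminas et al. (2016). The structure measured by dense integrity appears there, in the description of classes that grow more slowly than the Bell numbers. Bourneuf et al. (2026) study related dense versions of vertex integrity. The nested chromatic number is due to Cook (2015). Integer programs over component types are a standard technique for vertex integrity (Gima et al. 2022). Classifications of entire families of parameterizations are known for other problems, such as the kernelization of Vertex Cover (Bougeret, Jansen, and Sau 2022).

## 2 Preliminaries

A network is a finite simple graph $G$ on a set $V$ of agents, and $N(v)$ is the open neighborhood of $v$. A *labeling* is a map $x\colon V\to\{+1,-1\}$, where $+1$ is red and $-1$ is blue. We write $x(S)=\sum_{v\in S}x(v)$.

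A labeling is *admissible* if $x(V)\le -1$, that is, if blue has a strict majority. The *view* of an agent $v$ is $x(N(v))$. The agent is *under illusion* if its view is at least $1$, and is an *exception* otherwise. Let $\mu(G)$ be the largest number of agents under illusion in an admissible labeling. The $q$-Majority Illusion problem asks whether $\mu(G)\ge q|V|$.

### Structural Graph Parameters

**Dense integrity.** Give each vertex one of $\ell$ *letters*, and fix a symmetric relation on the letters. A letter may be related to itself. Complementing the adjacency of all pairs of distinct vertices with related letters produces an *$\ell$-flip* of the graph. Flipping twice restores the graph. We write $F_v$ for the set of vertices whose letter is related to that of $v$.

The dense integrity $\operatorname{di}(G)$ is the least $k$ such that some $k$-flip of $G$ has no component with more than $k$ vertices. It is at most the neighborhood diversity. If the vertex integrity is $k$, then $\operatorname{di}(G)\le 2^k+k$: give each deleted vertex its own letter, and letter the other vertices by their neighborhoods in the deleted set.

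**Nested chromatic number.** A *chain* is a set of vertices whose open neighborhoods are linearly ordered by inclusion. The number $\chi_N(G)$ is the least number of chains that partition $V$. By Dilworth's theorem, it equals the largest number of vertices with pairwise incomparable neighborhoods. An optimal partition can be computed in polynomial time (Cook 2015).

**Half graphs.** A *half graph of order $m$* has vertices $a_1,\dots,a_m,b_1,\dots,b_m$, where $a_i$ is adjacent to $b_j$ if and only if $j\le i$. Each of the two sides is a clique or an independent set, so there are four *kinds*. Their induced subgraphs are the chain graphs, the threshold graphs, and the complements of chain graphs.

A class is *hereditary* if it is closed under induced subgraphs. It is *half-graph-free* if, for some $m$, no member has an induced half graph of order $m$.

The two parameters are incomparable. Matchings have $\operatorname{di}\le2$ and unbounded $\chi_N$. Chain graphs have $\chi_N\le 2$. Half graphs of each kind have unbounded dense integrity, because they contain many vertices whose neighborhoods are pairwise far apart (see the proof of Theorem 3).

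**Distances.** The number $\operatorname{vd}_{\mathcal H}(G)$ is the least number of vertices whose deletion puts $G$ into $\mathcal H$. A *rewiring* chooses disjoint vertex sets $X,Y$ and either inserts all missing edges between them or deletes all edges between them. The number $\operatorname{rd}_{\mathcal H}(G)$ is the least $k$ such that $G$ arises from a member of $\mathcal H$ by adding isolated vertices and then performing $k$ rewirings. One rewiring restores a deleted vertex, so $\operatorname{rd}_{\mathcal H}\le\operatorname{vd}_{\mathcal H}$.

**Lemma 1.** *If $\kappa\le c$ on $\mathcal H$, then $\kappa(G)\le 3^{\operatorname{rd}_{\mathcal H}(G)}(c+1)$ for every graph $G$.*

*Proof.* Isolated vertices need at most one new letter or chain. For a rewiring, split every chain and every letter according to $X$, $Y$, and the rest. The pieces of a chain are chains in the new graph. For the letters, keep the old relation, except that letters in $X$ and letters in $Y$ are related exactly when the edges were inserted. The new flip is a subgraph of the old one. ∎

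### Parameterized Complexity

We follow Cygan et al. (2015). Our algorithms receive only $G$ and $q$. A reduction *uses polynomial advice* if it also reads a string of polynomial length that depends only on $\mathcal H$ and the input length. Hardness under such reductions excludes an FPT algorithm unless Clique has an FPT algorithm with polynomial advice.

Most of our reductions start from the following problem. An instance of **Restricted Sums** consists of an integer $n$ in unary, sets $D_1,\dots,D_k\subseteq\{-n,\dots,n\}$, and a family $\mathcal I$ of subsets of $[k]=\{1,\dots,k\}$. The question is whether there are $y_i\in D_i$ with $\sum_{i\in I}y_i=0$ for all $I\in\mathcal I$.

**Lemma 2.** *Restricted Sums is W[1]-hard parameterized by $k$, even if $[k]\in\mathcal I$, $n\ge 2k$, and all $|D_i|\ge2$.*

*Proof.* We use the standard encoding by Sidon sets. Suppose we seek a clique of size $h$ in a graph on $\{0,\dots,r-1\}$ with at least two edges. Put $\phi(v)=2rv^2+v$. The sum $\phi(u)+\phi(v)$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$.

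For $a\in[h]$, take a variable $y_a$ ranging over all values $\phi(v)$. For $a<b$, take a variable $y_{ab}$ ranging over the values $-\phi(u)-\phi(v)$ for edges $uv$, and require $y_a+y_b+y_{ab}=0$. Solutions correspond to cliques.

Finally, give each variable $y$ a partner $y'$ with the negated domain, and require $y+y'=0$. The equation for the set of all variables is now implied, so we may add it. The bound $n$ can be increased freely. ∎

## 3 Bounded Nested Chromatic Number

Within a chain, it is best to color the agents with the largest neighborhoods red. This leaves $|V|^{O(d)}$ candidate labelings for $d$ chains. We show that some optimal candidate is almost balanced on every chain.

**Theorem 2.** *$q$-Majority Illusion can be solved in time $2^{O(d^2\log d)}|V|^{O(1)}$, where $d=\chi_N(G)$.*

*Proof.* Let $C_1,\dots,C_d$ be the chains, each ordered by decreasing neighborhood. Then $N(v)$ meets $C_i$ in a prefix, say of length $n_i(v)$.

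Consider a labeling with chain sums $s_i=x(C_i)$, and write $s(I)=\sum_{i\in I}s_i$. The view of $v$ is at most
$$\sum_{i=1}^d\min\{n_i(v),\;s_i+|C_i|-n_i(v)\}=\min_{I\subseteq[d]}\big(s(I)+c_{v,I}\big),\tag{1}$$
where
$$c_{v,I}=\sum_{i\in I}(|C_i|-n_i(v))+\sum_{i\notin I}n_i(v)\ge0.$$
Equality holds for the *sorted* labeling with sums $s$, in which the red agents come first in every chain.

Let $s^*$ be the vector of chain sums of an optimal admissible labeling.

**Claim 1.** *There is an integer vector $s\equiv s^*\pmod 2$ with $\|s\|_\infty\le 2d\cdot d!$ such that, for every $I\subseteq[d]$, the number $s(I)$ has the same sign as $s^*(I)$ and $|s(I)|\le|s^*(I)|$.*

*Proof.* Consider the cone of all $z\in\mathbb R^d$ such that each $z(I)$ is zero or has the sign of $s^*(I)$. It is a pointed polyhedral cone containing $s^*$. By Cramer's rule, its extreme rays are spanned by integer vectors with entries of absolute value at most $d!$. By Carathéodory's theorem, $s^*=\sum_j\gamma_jg_j$ for at most $d$ such vectors $g_j$, with all $\gamma_j>0$.

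Subtract from each $\gamma_j$ the even integer that brings it into $(0,2]$, and let $s$ be the resulting combination. The parity and the norm bound are immediate. For each $I$, all nonzero numbers $g_j(I)$ have the same sign. The coefficients did not increase and are still positive, which gives the remaining statements. ◀

Since $|s_i|\le|s_i^*|$ and the parities agree, there is a sorted labeling with sums $s$. It is admissible because $s([d])<0$. Moreover, $s(I)\ge\min\{s^*(I),1\}$ for all $I$. By (1), every agent under illusion in the optimal labeling is under illusion in this one.

It therefore suffices to try the sorted labelings with $\|s\|_\infty\le2d\cdot d!$. There are $2^{O(d^2\log d)}$ of them. ∎

## 4 Bounded Dense Integrity

Our second algorithm does not compute a flip. It describes every neighborhood as a small modification of one of a few representative neighborhoods.

**Theorem 3.** *There is an FPT algorithm that, given $G$ and $k$, either computes $\mu(G)$ or correctly reports that $\operatorname{di}(G)>k$.*

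*Proof.* Suppose that $\operatorname{di}(G)\le k$. If one of the bounds below fails, the algorithm reports that this is false. For the analysis, fix a witnessing flip, and let $K(v)$ be the component of $v$ in it. Then $N(v)\triangle F_v\subseteq K(v)$. Hence the neighborhoods of two agents with the same letter differ in at most $2k$ agents.

*Decomposition.* Greedily choose a maximal set $R$ of agents whose neighborhoods pairwise differ in more than $2k$ agents. Then $|R|\le k$. Every $v$ has a representative $\rho(v)\in R$ such that $S_v=N(v)\triangle N(\rho(v))$ has size at most $2k$. We have
$$x(N(v))=x(N(\rho(v)))+\sum_{u\in S_v}\pm x(u),\tag{2}$$
with known signs. Let $\Gamma$ be the graph that joins each $v$ to all other agents of $S_v$.

Observe that
$$S_v\subseteq K(v)\cup K(\rho(v))\cup(F_v\triangle F_{\rho(v)}).$$
The last set has size at most $|S_v|+2k\le4k$, and at most $k^2$ different sets of this form occur. Let $X_0$ be the union of these sets and of the components $K(r)$ for $r\in R$. Then $|X_0|\le5k^3$ and $S_v\subseteq K(v)\cup X_0$. So every component of $\Gamma-X_0$ has at most $k$ vertices.

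We find a set $X$ with $|X|\le5k^3$ and the same property by a bounded search tree. As long as $\Gamma-X$ has a connected subgraph on $k+1$ vertices, branch on which of them to add to $X$.

*Computation.* Guess the labels of all agents in $X\cup\bigcup_{v\in X}S_v$. For each $r\in R$, guess whether its view is at most $-2k$, is at least $2k+1$, or has a specific value in between. By (2), the guess determines which agents of $X$ are under illusion. For an agent outside $X$, this now depends only on the labeling of its own component of $\Gamma-X$.

Consider a labeling of such a component $C$ that agrees with the guessed labels. Its *profile* consists of $x(C)$, the numbers $x(C\cap N(r))$ for $r\in R$, and the number of agents of $C$ under illusion. The *type* of $C$ is the set of its profiles. The number of types is bounded by a function of $k$.

For each type and each of its profiles, introduce a nonnegative integer variable that counts the components of that type using that profile. The following conditions are linear in these variables:

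- every component receives one profile;
- the labeling is admissible;
- the view of each $r\in R$ agrees with the guess.

The number of agents under illusion is linear as well. We maximize it with the algorithm of Lenstra (1983) and take the best value over all guesses. The numbers of guesses and of variables depend only on $k$. ∎

To obtain an FPT algorithm for $\kappa$, try $k=1,2,\dots$ in turn. Apply Theorem 2 if $\chi_N(G)\le k$, and Theorem 3 otherwise.

## 5 Bounded Distance to Flipped Cliques, Stars, and Paths

We turn to hardness. Consider the following four conditions on a hereditary class $\mathcal H$.

- **(C)** $\mathcal H$ contains all disjoint unions of cliques.
- **(S)** For some fixed relation on the letters *center* and *leaf*, $\mathcal H$ contains the corresponding flip of every star forest.
- **(P)** For some $\ell$, $\mathcal H$ contains $\ell$-flips of arbitrarily long paths.
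- **(M)** $\mathcal H$ contains all complete multipartite graphs.

This section handles the first three. We begin by showing that a few extra agents can enforce balance conditions and individual thresholds.

A *system* on a nonempty graph $B$ consists of thresholds $\theta(v)\in\{-3,\dots,2\}$, linear equations in the labels, and an integer $e\ge0$. A *solution* is a labeling of $B$ that satisfies all equations and in which all but at most $e$ vertices satisfy $x(N_B(v))\ge\theta(v)$. A solution is *good* if $x(\{v:\theta(v)\le j\})\ge0$ for every $j$. The system is *pure* if its equations are $x(S)=0$ for the sets $S$ of a family $\mathcal S$ that contains $V(B)$.

**Lemma 3.** *Given a pure system, we can add $(|\mathcal S|+e)^{O(1)}$ vertices to $B$, in time polynomial in $|V(B)|+|\mathcal S|+e$, to obtain a graph $G$ with the following properties.*

1. *If the system has a good solution, then $\mu(G)\ge|V(G)|-e$.*
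2. *If $\mu(G)\ge|V(G)|-e$, then the system has a solution.*

*Proof.* Close $\mathcal S$ under complementation in $V(B)$, which does not change the solutions. Put $t=2e+1$, $c=t|\mathcal S|$, and $h=2c+4$. Note that $c$ is even.

*Construction.* We add the following agents.

- A clique of *anchors* $r_1,\dots,r_h$. Each $v\in V(B)$ is joined to the first $c/2+1-\theta(v)$ anchors.
- For each anchor, $t$ pendant *watchers*, and one extra watcher for $r_1$.
- For each $S\in\mathcal S$, a set of $t$ *checkers* with neighborhood $S\cup\{r_1\}$.
- $(h(t-1)+c)/2$ separate copies of $K_{t,t}$.

Call the new agents *canonically labeled* if the anchors are red, the watchers and checkers are blue, and each side of each $K_{t,t}$ has sum $1$. Their total is then $-1$. Each $v\in V(B)$ is adjacent to exactly $c/2$ checkers, so its view is then $x(N_B(v))+1-\theta(v)$. Thus $v$ is under illusion exactly when it meets its threshold.

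*Correctness.* Extend a good solution canonically. The labeling is admissible. Watchers, checkers, and the agents of the copies of $K_{t,t}$ have view $1$. The neighbors of an anchor in $B$ form a set $\{v:\theta(v)\le j\}$, so its view is at least $(h-1)-(t+1)-c\ge1$. This proves the first statement.

Conversely, take an admissible labeling with at most $e$ exceptions. Any $t$ agents with the same neighborhood include one under illusion. Hence all anchors are red, each side of each $K_{t,t}$ has sum at least $1$, and $x(S)\ge0$ for all $S\in\mathcal S$. It follows that $x(V(G))\ge-1+x(V(B))\ge-1$. Equality must hold, so the new agents are canonically labeled and $x(V(B))=0$. Since $\mathcal S$ is closed under complementation, $x(S)=0$ for all $S\in\mathcal S$. The restriction to $B$ is a solution. ∎

**Theorem 4.** *If a hereditary class $\mathcal H$ satisfies (C), (S), or (P), then $q$-Majority Illusion is W[1]-hard parameterized by $\operatorname{vd}_{\mathcal H}$. In cases (C) and (P), this holds even for $q=1$. Advice is used only in case (P), and is unnecessary if $\mathcal H$ contains all paths or is defined by finitely many forbidden induced subgraphs.*

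*Proof.* We reduce from Restricted Sums. We build a system on a graph $B\in\mathcal H$, make it pure, and apply Lemma 3. We set $e=k$ in case (S), and $e=0$ otherwise.

*Available graphs.* In case (P), cut a very long flipped path into segments of $t$ vertices, separated by single vertices. By the pigeonhole principle, for every $t$ there are a relation on the letters and a word $\omega$ of length $t$ such that $\mathcal H$ contains the flip of $t$ disjoint paths, each spelling $\omega$. The relation and the word, for a suitable polynomial $t$, are the advice. If $\mathcal H$ contains all paths, one letter suffices.

Suppose that $\mathcal H$ is defined by forbidden induced subgraphs on at most $h$ vertices. As in Atminas et al. (2016), we can use a periodic word instead. Fix one word $\omega$ as above that is long enough for some factor of length $h$ to start at two positions $i<j$. Every factor of length at most $h$ of the periodic word $(\omega_i\cdots\omega_{j-1})^\infty$ occurs in $\omega$. Take any flipped union of paths spelling factors of this periodic word. Every subgraph of it induced by at most $h$ vertices embeds into $h$ flipped copies of $\omega$. So the whole union lies in $\mathcal H$, and no advice is needed.

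*Canceling the flip.* The graph $B$ will be a flip of a graph $B_0$, which consists of two identically lettered copies of a graph $B_1$. The components of $B_1$ are cliques, stars, or paths spelling prefixes of the word, according to the case. In case (C) the flip is trivial.

We require that $V(B)$ and the vertex set of every letter have sum $0$. Then $x(F_v)=0$, and therefore
$$x(N_B(v))=\sum_{u\in N_{B_0}(v)}\varepsilon_{uv}\,x(u)-\lambda_v\,x(v).\tag{3}$$
Here $\varepsilon_{uv}=-1$ if the letters of $u$ and $v$ are related, and $\varepsilon_{uv}=1$ otherwise. Also, $\lambda_v=1$ if $v\in F_v$, and $\lambda_v=0$ otherwise.

All further equations concern the first copy of $B_1$. All thresholds are $-3$, except for those specified below in the first copy. In the intended solutions, the second copy carries the opposite labels, so the letter equations hold.

*Selection gadgets.* For each variable $y_i$, we construct a gadget with a set $Y_i$ and signs $\sigma_v$ for $v\in Y_i$. The gadget *selects* a value $d\in D_i$, and then exactly $n+d$ vertices $v\in Y_i$ have $x(v)=\sigma_v$. For each $I\in\mathcal I$, we add the equation
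$$\sum_{i\in I}\sum_{v\in Y_i}(1+\sigma_vx(v))=2n|I|.\tag{4}$$
It says that the selected values with indices in $I$ sum to zero. Put $m=2n$.

**Case (C).** For each $d\in D_i$, take a clique $K_d=Z_d\cup Z'_d$ with $|Z_d|=|Z'_d|=m$. The vertices of $Z_d$ have threshold $1$. Require that $\sum_dx(K_d)=2$ and that $\bigcup_dZ_d$ has exactly $m$ red vertices.

The view of $v\in K_d$ is $x(K_d)-x(v)$. So the thresholds force $x(K_d)\ge0$, and $x(K_d)\ge2$ if $Z_d$ has a red vertex. Hence one set $Z_d$ is entirely red and the others are entirely blue. That $d$ is selected.

Every $d$ can be selected: color $Z_d$ and one vertex of $Z'_d$ red, color the other sets $Z'_{d'}$ red, and color everything else blue. The set $Y_i$ contains $n+d$ vertices from each $Z_d$, with sign $+1$.

**Case (S).** For each $d\in D_i$, take a star with center $c_d$ and leaves $Z_d\cup Z'_d$, where $|Z_d|=|Z'_d|=m$. Let $\varepsilon$ be the common sign of the edges and $\lambda$ the common value of $\lambda_{c_d}$. The centers have threshold $\lambda$. Three equations require that

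- all centers are blue;
- all vertices of $\bigcup_d Z'_d$ have label $-\varepsilon$;
- exactly $m$ vertices of $\bigcup_dZ_d$ have label $-\varepsilon$.

By (3), the center $c_d$ then meets its threshold if and only if all of $Z_d$ has label $\varepsilon$. Also,
$$\sum_{d}\big(x(N_B(c_d))-\lambda\big)=-2m.\tag{5}$$
So each of the $k$ gadgets has a center below its threshold. As $e=k$, each has exactly one, say $c_d$, and all of $Z_d$ has label $-\varepsilon$. That $d$ is selected, and every $d$ can be selected in this way. The set $Y_i$ contains $n+d$ vertices from each $Z_d$, with sign $-\varepsilon$.

**Case (P).** Take a path $v_0o_0v_1o_1\cdots o_{4n}v_{4n+1}$. Require all $o_j$ to be blue, and give $o_j$ the threshold $\lambda_{o_j}$. Let $\varepsilon_j$ and $\varepsilon'_j$ be the signs of the edges $o_jv_j$ and $o_jv_{j+1}$. By (3), the threshold says that
$$\delta_j:=\varepsilon_jx(v_j)+\varepsilon'_jx(v_{j+1})\ge0.$$
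Define signs by $\tau_{j+1}=-\varepsilon_j\varepsilon'_j\tau_j$. Then
$$\delta_j=\varepsilon_j\tau_j\big(\tau_jx(v_j)-\tau_{j+1}x(v_{j+1})\big).$$
Choose $\tau_0$ so that $\varepsilon_j\tau_j=1$ for at least $2n+1$ indices, and fix such indices $j_{-n}<\dots<j_n$. Put $J=\{j_d:d\in D_i\}$, and require
$$x(v_0)=\tau_0,\qquad\sum_{j\in J}\delta_j=2,\qquad\sum_{j\notin J}\delta_j=0.$$
Exactly one $\delta_j$ is then nonzero, say for $j=j_d$. So $x(v_j)=\tau_j$ for $j\le j_d$, and $x(v_j)=-\tau_j$ for $j>j_d$. That $d$ is selected, and every $d\in D_i$ can be selected in this way. We take $Y_i=\{v_{j_a}:-n<a\le n\}$, where $v_j$ has sign $\tau_j$.

*Making the system pure.* Add to $B_1$ a pool of single-edge components $uw$, all with the same pair of letters. We call $w$ *pinned* if we set $\theta(u)=1+\lambda_u$, and *free* otherwise. By (3), this threshold forces $x(w)=\varepsilon_{uw}$. It is met when $w$ has this label and $u$ is blue.

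Consider an equation from a gadget or from (4). Its coefficients are integers of absolute value at most $2$. Its constant term can be written as $\pm x(P)$ for a set $P$ of fresh pinned vertices. The equation then says that at most seven terms of the form $\pm x(S)$ add up to zero.

For a term $-x(S)$, take a set $S'$ of $|S|$ fresh free vertices and require $x(S\cup S')=0$. For a term $+x(S)$, apply this step twice. The original equation now says that the union of the resulting disjoint sets has sum $0$. We obtain a pure system of polynomial size with $O(k+|\mathcal I|)$ equations.

*Correctness.* Given a solution of Restricted Sums, select its values and label the pool as required, with all vertices $u$ blue. In the first copy, all views lie in $[-3,3]$, except that the $k$ selected centers in case (S) have view $\lambda-2m$. The second copy has the opposite views. So at most $e$ thresholds are violated.

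This solution is good. Indeed, all vertices with thresholds above $-3$ are blue, apart from the selected sets $Z_d$ in case (C). Since $|D_i|\ge2$, each threshold class above $-3$ has sum at most $0$, while $x(V(B))=0$.

Conversely, take a solution of the pure system. If $e=0$, all pinned vertices have the correct label. In case (S), at most $k$ of them are wrong, so each original equation has error at most $2k$. The left side of (5) is then at most $-2m+6k<0$. Thus every gadget still has a center below its threshold. These centers use up all $k$ violations, so no pinned vertex is wrong. In all cases the original equations hold, and the selected values solve Restricted Sums.

Lemma 3 now gives a graph $G$ with $\operatorname{vd}_{\mathcal H}(G)$ bounded by a function of $k$. We set $q=1-e/|V(G)|$. ∎

## 6 Bounded Distance to Complete Multipartite Graphs

All agents in one part of a complete multipartite graph have the same neighborhood, so the previous gadgets do not apply. Here we sacrifice entire parts instead.

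We reduce from Multidimensional Halfset Sum. Given $n$ vectors in $\mathbb N^r$ in unary, it asks whether some $n/2$ of them add up to half of the total. This problem is W[1]-hard parameterized by $r$ (Schierreich and Schlotter 2026, Lemma 2).

**Theorem 5.** *If $\mathcal H$ satisfies (M), then $q$-Majority Illusion is W[1]-hard parameterized by $\operatorname{vd}_{\mathcal H}$.*

*Proof.* Let $z_1,\dots,z_n$ be the vectors, with $n$ even. By appending one coordinate, we may assume that the entries of every vector have the same sum $\Lambda>0$. By appending zero coordinates and scaling, we may assume that $r\ge3$ is odd and that all entries are multiples of $3r$.

*Construction.* Put $e=n(\Lambda-1)$ and $h=(n\Lambda-2n-r+1)/2$. Take a complete multipartite graph with

- $h$ *large* parts of size $2e+2$;
- for each $a\in[n]$, a part $P_a=Y_a\cup S_{a,1}\cup\dots\cup S_{a,r}$, where $|Y_a|=\Lambda-2$ and $|S_{a,j}|=z_a[j]$.

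Add an independent set $M=\{m_1,\dots,m_r\}$. Join $m_j$ to all vertices of the multipartite graph except those of $S_j=\bigcup_aS_{a,j}$. We ask for an admissible labeling with at most $e$ exceptions.

*Correctness.* The number of agents is odd, and turning an agent red lowers no view. So we may restrict attention to labelings with $x(V)=-1$. An agent $v$ is then under illusion exactly when $x(V\setminus N(v))\le-2$.

Let $T\subseteq[n]$ be a solution. Color $P_a$ red for $a\in T$. For $a\notin T$, color $Y_a$ red and the rest of $P_a$ blue, so that $x(P_a)=-2$. Give each large part the sum $-2$, and color $M$ blue. Then $x(V)=-1$, and $x(S_j)=0$ for all $j$. The only exceptions are the $e$ agents in the red parts.

Conversely, suppose there are at most $e$ exceptions. If a part $P$ contains an agent under illusion, then $x(P)\le-1$, and hence $x(P)\le-2$ by parity. This applies to all large parts. Let $T=\{a:x(P_a)\ge0\}$. The parts indexed by $T$ consist of exceptions, so $|T|\le n/2$. If they contain $\beta$ blue agents in total, then
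$$-1=x(V)\le-1+2r-2\beta-2\Lambda\,(n/2-|T|).$$
Since $\Lambda>r$, we get $|T|=n/2$ and $\beta\le r$.

These parts account for all $e$ exceptions. So each $m_j$ is under illusion, which gives $x(S_j)\le r-2$. Put $\Delta_j=\sum_{a\in T}z_a[j]-\sum_{a\notin T}z_a[j]$. Then $\Delta_j\le x(S_j)+2\beta<3r$, so $\Delta_j\le0$ by divisibility. As $\sum_j\Delta_j=0$, every $\Delta_j$ is zero, and $T$ is a solution. ∎

## 7 Bounded Rewiring Distance from Half Graphs

By Theorem 2, half graphs alone need not cause hardness. We show that they do so whenever they occur together with a witness of large nested chromatic number.

A *companion of order $m$* is a graph of one of four kinds:

- a clique on $m$ vertices;
- a matching with $m$ edges;
- a *crown*, that is, $K_{m,m}$ minus a perfect matching;
- a *double half graph*, with three independent sets $\{a_i\}$, $\{u_i\}$, $\{w_i\}$ indexed by $[m]$. Here $u_i$ is adjacent to $a_j$ exactly when $j\le i$, and $w_i$ is adjacent to $a_j$ exactly when $j>i$. The edges between $\{u_i\}$ and $\{w_i\}$ are arbitrary.

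**Lemma 4.** *For every $m$, each graph with sufficiently large $\chi_N$ has an induced companion of order $m$.*

*Proof.* Assume there is no clique on $m$ vertices. By the theorems of Dilworth and Ramsey, there is a long sequence $a_1,\dots,a_t$ of pairwise nonadjacent vertices with pairwise incomparable neighborhoods. For $i<j$, choose $u_{i,j}\in N(a_i)\setminus N(a_j)$ and $w_{i,j}\in N(a_j)\setminus N(a_i)$. These vertices lie outside the sequence.

By Ramsey's theorem for triples, we may pass to a subsequence in which the adjacency of $u_{i,j}$ to $a_l$, for $l\ne i,j$, depends only on whether $l<i$, $i<l<j$, or $l>j$. Denote these three adjacencies by $\alpha,\beta,\gamma\in\{0,1\}$. We arrange the same for the vertices $w_{i,j}$.

Unless $(\alpha,\gamma)=(1,0)$, one of the following cases applies.

| Case | Pairs | Each $u$ is adjacent to |
|---|---|---|
| $\alpha=\gamma=0$ | $(u_{2i-1,2i},\,a_{2i-1})$ | only its own $a$ |
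| $\alpha=\gamma=1$ | $(u_{2i-1,2i},\,a_{2i})$ | all but its own $a$ |
| $(\alpha,\beta,\gamma)=(0,0,1)$ | $(u_{i,t},\,a_i)$ for $i<t$ | only its own $a$ |
| $(\alpha,\beta,\gamma)=(0,1,1)$ | $(u_{1,i},\,a_i)$ for $i>1$ | all but its own $a$ |

Another application of Ramsey's theorem makes the chosen vertices $u$ independent, which gives a matching or a crown.

If $(\alpha,\gamma)=(1,0)$, then $u_{i,i+1}$ is adjacent to $a_l$ exactly when $l\le i$. By symmetry, either the vertices $w$ give a matching or a crown, or $w_{i,i+1}$ is adjacent to $a_l$ exactly when $l>i$. In the latter case, Ramsey's theorem gives a double half graph. ∎

**Theorem 6.** *Let $\mathcal H$ be hereditary. Suppose that for every $m$, some member of $\mathcal H$ contains an induced half graph and an induced companion that are vertex-disjoint and both of order $m$. Then $q$-Majority Illusion is W[1]-hard parameterized by $\operatorname{rd}_{\mathcal H}$.*

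*Proof.* By the pigeonhole principle, the kinds of the half graph and of the companion may be taken to be independent of $m$. We reduce from Restricted Sums. Put $e=\sum_i\max D_i$. We may assume $e\ge0$, as otherwise there is no solution.

The half graph will give a reward for each variable, which meets a linear upper bound only at the values in $D_i$. The companion will provide a large set $W$ that is costly to color red. A frame of large twin classes will enforce the equations.

*Selection gadgets.* Let $D_i=\{d_1<d_2<\cdots\}$. The set $A_i$ consists of $5n+d_1$ agents of *level* $d_1$, and $d_j-d_{j-1}$ agents of level $d_j$ for each $j>1$. For every integer $t\ge-4n$,
$$|\{a\in A_i:\operatorname{level}(a)\le t\}|\le5n+t,\quad\text{with equality if and only if }t\in D_i.\tag{6}$$
Put
$$A=\bigcup_iA_i,\quad\alpha=|A|=5nk+e,\quad\eta=\alpha+1,\quad L=10k\eta,\quad T=Ln.$$
Take ordered sets $B_1,\dots,B_k$ of size $4T$. An agent of $A_i$ of level $d$ is adjacent to the first $3T+Ld-\eta$ agents of $B_i$. Each $A_i$ and each $B_i$ is a clique or an independent set, as the kind of half graph dictates.

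*The set $W$.* If the companion is a clique, let $W$ be a clique of size $T$, and put $U=O=\emptyset$.

Otherwise, we extract from the companion a set $U$ of $2T$ agents, a subset $W\subseteq U$ of size $T$, and an independent set $O$ of *guards*. Say that a guard $o$ *objects* if $x(N(o)\cap U)<0$. We need two properties:

- **(G1)** If $x(U)=0$, then the number of objecting guards is at least the number of red agents in $W$.
- **(G2)** If $W$ is blue and $U\setminus W$ is red, then no guard objects.

They are obtained as follows.

- *Matching.* Let $U$ contain one end of each of $2T$ edges, and let $O$ consist of the partners of $U\setminus W$. If $x(U)=0$, then $U\setminus W$ has as many blue agents as $W$ has red ones.
- *Crown.* Let $U$ be one side, and let $O$ consist of the non-neighbors of the agents of $W$ on the other side. If $x(U)=0$, the guard belonging to $w$ sees the sum $-x(w)$.
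- *Double half graph.* Let $U=\{a_1,\dots,a_{2T}\}$, and let $W$ consist of the agents with even index. The guards are $u_{2j-1}$ and $w_{2j}$ for $j\in[T]$, and we delete the edges between them. Suppose that $x(U)=0$ and neither guard for $j$ objects. Then the first $2j-1$ agents have sum at least $1$, by parity, and the first $2j$ have sum at most $0$. So $a_{2j}$ is blue.

Property (G2) is immediate in each case.

We join $A$ to $W$. In the clique case, we also add a set $Y$ of $T-\alpha$ agents, joined to $W$ and to the first $T+1$ agents of $B_1$. Define
$$(P,Q)=\begin{cases}(\emptyset,\;W\cup A\cup Y)&\text{in the clique case,}\\(O\cup A,\;\emptyset)&\text{otherwise,}\end{cases}\qquad V_0=U\cup B_1\cup\dots\cup B_k.$$
The sets $P,Q,V_0$ partition the agents constructed so far.

*The frame.* Let $\mathcal S$ consist of $\emptyset$, $U$, the sets $\bigcup_{i\in I}B_i$ for $I\in\mathcal I$, and their complements in $V_0$. Let $h$ be an even number larger than both $e$ and $|P\cup Q\cup V_0|$.

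Add independent sets $K_1$ and $K_2$ of sizes $h+1$ and $h$, and an independent set $C_S$ of size $h$ for each $S\in\mathcal S$. Write $K=K_1\cup K_2$ and $C=\bigcup_SC_S$. If necessary, add one agent to $C_\emptyset$ so that $|C\cup P|$ is odd. Join

- $K$ to $C\cup P$;
- $K_1$ to $V_0$;
- each $C_S$ to $S$.

Finally, add three isolated agents. We ask for an admissible labeling with at most $e+3$ exceptions.

The resulting graph has polynomial size. Each graph on $A_i\cup B_i$ embeds into its own index interval of a large half graph. It takes $k+1$ rewirings to separate these pieces from each other and from the companion. The remaining steps take $O(|\mathcal S|)$ rewirings. So the rewiring distance is bounded by a function of $k$.

*Correctness.* Whenever $x(K)=1$, the view of $a\in A_i$ differs by at most $\alpha$ from
$$x(N(a)\cap B_i)+x(W).\tag{7}$$

First, let $y$ be a solution of Restricted Sums. Label the agents as follows.

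- Color a prefix of $B_i$ red and the rest blue, so that $x(B_i)=Ly_i$. This prefix has at least $3T/2$ agents.
- Color $W$, $K_2$, and the isolated agents blue. Color $U\setminus W$, $A$, $O$, $Y$, and $K_1$ red.
- Balance each $C_S$ with $S\ne\emptyset$, and label $C_\emptyset$ so that $x(C\cup P)=1$.

Then $x(K)=1$, $x(Q)=0$, and $x(S)=0$ for all $S\in\mathcal S$. Hence $x(V)=-1$.

The agents of $K$, $C$, $Y$, and the clique $W$ (if present) have view $1$. The guards are under illusion by (G2). The agents of $V_0$ are under illusion because $K_1$ outweighs all their neighbors outside the frame, while their neighbors in $C$ are balanced.

An agent of $A_i$ of level $d\le y_i$ sees in $B_i$ the sum
$$\min\{3T+Ld-\eta,\;Ly_i+T-Ld+\eta\}\ge T+\eta.$$
By (7), its view is at least $\eta-\alpha=1$. By (6), at least $\sum_i(5n+y_i)=\alpha-e$ agents of $A$ are under illusion. So there are at most $e+3$ exceptions.

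Conversely, take an admissible labeling with at most $e+3$ exceptions. Three of them are the isolated agents. So each of $K_1$, $K_2$, and the sets $C_S$ contains an agent under illusion. For every $S\in\mathcal S$, this gives
$$x(K)+x(S)\ge1,\qquad x(K)+x(V_0\setminus S)\ge1,$$
$$x(C\cup P)+x(V_0)\ge1,\qquad x(C\cup P)\ge1.$$
Adding these four inequalities yields $x(K\cup C\cup P\cup V_0)\ge2$. In the clique case, $T>e$, so some $w\in W$ is under illusion. Its view is $x(Q)-x(w)$, and hence $x(Q)\ge0$.

The isolated agents contribute at least $-3$, so admissibility forces equality throughout. Thus $x(K)=1$, $x(Q)=0$, and $x(S)=0$ for all $S\in\mathcal S$.

Let $\delta$ be the number of red agents in $W$. In the clique case, these agents are exceptions. Otherwise, (G1) gives $\delta$ objecting guards, and these are exceptions. Hence at least $\alpha-(e-\delta)=5nk+\delta$ agents of $A$ are under illusion.

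Put $s_i=x(B_i)$ and
$$t_i=\left\lfloor\frac{s_i+2\eta+2\delta}{L}\right\rfloor\ge-4n.$$
An agent of $A_i$ of level $d$ misses exactly $T-Ld+\eta$ agents of $B_i$. By (7), its view is at most
$$(s_i+T-Ld+\eta)+(2\delta-T)+\alpha.$$
So it can be under illusion only if $d\le t_i$. By (6), we obtain $\sum_it_i\ge\delta$.

On the other hand, $\sum_is_i=0$ because $[k]\in\mathcal I$. Therefore
$$\sum_it_i\le\frac{2k(\eta+\delta)}{L}\le\frac{1+\delta}{5}.$$
It follows that $\delta=0$ and $\sum_it_i=0$. Equality must then hold in (6) for every $i$, so $t_i\in D_i$.

Finally, let $I\in\mathcal I$. The numbers $s_i$ sum to zero over both $I$ and its complement. So the integers $\sum_{i\in I}t_i$ and $\sum_{i\notin I}t_i$ are both at most $1/5$. They add up to zero, so both vanish. Thus $(t_1,\dots,t_k)$ solves Restricted Sums. ∎

## 8 The Dichotomy

It remains to show that our reductions cover every class on which $\kappa$ is unbounded. We use the following result of Balogh, Bollobás, and Weinreich (2000; 2005), in the form given by Atminas et al. (2016, Lemma 2.10 and Theorem 3.1).

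**Proposition 1.** *Every hereditary class $\mathcal H$ has at least one of the following properties.*

1. *It contains one of thirteen classes: the disjoint unions of cliques, their complements, the eight classes of flipped star forests in (S), the chain graphs, their complements, or the threshold graphs.*
2. *There are constants $\ell,d,c$ such that every member, after deleting fewer than $c$ vertices, can be partitioned into at most $\ell$ bags as follows. For any two bags, possibly equal, either every vertex of each has at most $d$ neighbors in the other, or every vertex of each has at most $d$ non-neighbors in the other.*

**Lemma 5.** *A half-graph-free hereditary class of unbounded dense integrity satisfies (C), (S), (P), or (M).*

*Proof.* In the first case of Proposition 1, the last three classes are excluded, so (C), (S), or (M) holds.

In the second case, flip the dense pairs of bags and isolate the deleted vertices. This gives a flip with at most $2^c\ell+c$ letters and maximum degree at most $\ell d$. Since dense integrity is unbounded, these flips have arbitrarily large components. Large connected graphs of bounded degree contain long induced paths, so (P) holds. ∎

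*Proof of Theorem 1.* Part 1 follows from Lemma 1 and Theorems 2 and 3. Part 3 follows from Lemma 5 and Theorems 4 and 5.

For part 2, if $\mathcal H$ satisfies (C), (S), (P), or (M), we apply Theorems 4 and 5 and use $\operatorname{rd}_{\mathcal H}\le\operatorname{vd}_{\mathcal H}$. Suppose it satisfies none of them, and fix $m$. By Lemma 5, the members of $\mathcal H$ without an induced half graph of order $4m$ have bounded dense integrity. So a member with sufficiently large $\kappa$ contains such a half graph. By Lemma 4, it also contains a companion of order $m$, which has at most $3m$ vertices. Discard the pairs $a_i,b_i$ that meet the companion. A half graph of order at least $m$ remains, and Theorem 6 applies. ∎

We now restate the result for parameters. Let $p$ be a graph parameter with values in $\mathbb N$ that does not increase when passing to induced subgraphs. Call $p$ *robust* if, for some computable nondecreasing function $g$, one of the following holds.

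- **(R1)** We have $p(G')\le g(p(G))$ whenever $G'$ arises from $G$ by one rewiring or by adding isolated vertices.
- **(R2)** We have $p(G)\le g(p(G-v))$ for every vertex $v$, and each class $\{G:p(G)\le c\}$ is half-graph-free.

Neighborhood diversity, clique-width, and $\kappa$ itself satisfy (R1). Vertex integrity, treedepth, treewidth, and the deletion distance to any half-graph-free hereditary class satisfy (R2).

**Corollary 1.** *Assume that Clique has no FPT algorithm with polynomial advice, and let $p$ be robust. Then $q$-Majority Illusion can be solved in time $f(p(G))\,|V|^{O(1)}$ for some function $f$ if and only if $\kappa$ is bounded by a function of $p$.*

*Proof.* If $\kappa$ is bounded by a function of $p$, use the algorithm for $\kappa$. Otherwise, $\kappa$ is unbounded on the hereditary class $\mathcal H=\{G:p(G)\le c\}$ for some $c$. Under (R1), $p$ is bounded by a computable function of $\operatorname{rd}_{\mathcal H}$. Under (R2), it is bounded by a computable function of $\operatorname{vd}_{\mathcal H}$. Apply part 2 or part 3 of Theorem 1. ∎

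The *Dilworth number* is the least number of classes in a partition of $V$ such that any two agents $u,v$ of a class satisfy $N(u)\subseteq N(v)\cup\{v\}$ or $N(v)\subseteq N(u)\cup\{u\}$.

**Corollary 2.** *$q$-Majority Illusion is W[1]-hard parameterized by the Dilworth number.*

*Proof.* The Dilworth number satisfies (R1), by the splitting argument of Lemma 1. Threshold graphs have Dilworth number $1$ and are defined by three forbidden induced subgraphs. They include half graphs with one side a clique, so $\kappa$ is unbounded on them. Apply part 2 of Theorem 1. ∎

## 9 Conclusions

Among robust parameters, and under the assumption of Corollary 1, majority illusion is easy to detect for exactly two reasons. Either the network falls into small pieces after a flip with few letters, or it consists of a few hierarchies of nested neighborhoods.

Two limits of the classification remain. First, it does not cover parameters that a single new agent can increase without bound, such as the feedback edge set number. Second, for vertex-deletion distance it leaves open the classes of unbounded $\kappa$ that satisfy none of (C), (S), (P), and (M). All such classes contain large half graphs. Threshold graphs are the most natural example: is $q$-Majority Illusion FPT when parameterized by the number of agents whose removal leaves a threshold graph?

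## References

Atminas, A.; Collins, A.; Foniok, J.; and Lozin, V. V. 2016. Deciding the Bell Number for Hereditary Graph Properties. *SIAM Journal on Discrete Mathematics*, 30(2). arXiv:1405.3118.

Balogh, J.; Bollobás, B.; and Weinreich, D. 2000. The Speed of Hereditary Properties of Graphs. *Journal of Combinatorial Theory, Series B*, 79: 131–156.

Balogh, J.; Bollobás, B.; and Weinreich, D. 2005. A Jump to the Bell Number for Hereditary Graph Properties. *Journal of Combinatorial Theory, Series B*, 95: 29–48.

Bougeret, M.; Jansen, B. M. P.; and Sau, I. 2022. Bridge-Depth Characterizes Which Minor-Closed Structural Parameterizations of Vertex Cover Admit a Polynomial Kernel. *SIAM Journal on Discrete Mathematics*, 36(4).

Bourneuf, R.; Claudet, N.; Kim, S. Y.; McCarty, R.; Sullivan, B. D.; and Thomassé, S. 2026. A Combinatorial Framework for Clustering Graph States: Algorithms and Hardness for Rank-Integrity. arXiv:2607.09469.

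Cook II, D. 2015. Nested Colourings of Graphs. *Australasian Journal of Combinatorics*, 62. arXiv:1306.0140.

Cygan, M.; Fomin, F. V.; Kowalik, Ł.; Lokshtanov, D.; Marx, D.; Pilipczuk, M.; Pilipczuk, M.; and Saurabh, S. 2015. *Parameterized Algorithms*. Springer.

Dippel, J.; Dupré la Tour, M.; Niu, A.; Roy, S.; and Vetta, A. 2025. Eliminating Majority Illusion Is Easy. In *AAAI '25*, 13763–13770.

Fioravantes, F.; Lahiri, A.; Lauerbach, A.; Sabater, L.; Sieper, M. D.; and Wolf, S. 2025. Eliminating Majority Illusion. In *AAMAS '25*, 749–757.

Gima, T.; Hanaka, T.; Kiyomi, M.; Kobayashi, Y.; and Otachi, Y. 2022. Exploring the Gap Between Treedepth and Vertex Cover Through Vertex Integrity. *Theoretical Computer Science*, 918: 60–76.

Grandi, U.; Kanesh, L.; Lisowski, G.; Ramanujan, M. S.; and Turrini, P. 2025. A Complexity-Theoretic Analysis of Majority Illusion in Social Networks. *Journal of Artificial Intelligence Research*, 83: 26.

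Lenstra, H. W. 1983. Integer Programming with a Fixed Number of Variables. *Mathematics of Operations Research*, 8(4): 538–548.

Lerman, K.; Yan, X.; and Wu, X.-Z. 2016. The "Majority Illusion" in Social Networks. *PLoS ONE*, 11(2).

Schierreich, Š.; and Schlotter, I. 2026. What Makes Majority Illusion Easy to Detect? arXiv:2606.04260.

Venema-Los, M.; Christoff, Z.; and Grossi, D. 2025. On the Graph Theory of Majority Illusions: Theoretical Results and Computational Experiments. *Autonomous Agents and Multi-Agent Systems*, 39(2): 39.
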